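# A short proof and a correction of the sure screening theorem for kernel screening in the varying coefficient Cox model

Claude

*Autonomous unpublished manuscript*

Qu and Sun (2021) screen variables in the varying coefficient Cox model by maximizing a kernel-weighted partial likelihood under a group sparsity constraint. Their main theorem bounds the probability of missing an active variable, for bandwidths of order $n^{-\gamma}$ with $1/6<\gamma<1/2$. In this article, we give a short, self-contained proof for $\gamma\ge 1/4$ under their conditions, with constants uniform in $n$ and their random eigenvalue condition treated as an event. The proof linearizes the likelihood at the true linear predictors, where the score has no smoothing bias. For every $\gamma\in(1/6,1/4)$, a counterexample shows that the theorem is false as stated. In that range we recover the same bound under an added condition: the conditional law of the covariates and the censoring time is Lipschitz in the exposure, the coefficient vector is bounded and Lipschitz in $\ell_1$, and the active covariates are sub-Gaussian.

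AMS 2000 subject classifications: 62N01, 62G08.

Keywords and phrases: Concavity, Cox model, Exponential martingale, Kernel smoothing, Sure screening, Varying coefficient.

## 1. INTRODUCTION

In survival studies, the effect of a covariate often depends on an exposure such as age. The varying coefficient Cox model describes this through the hazard

$$\lambda(t\mid Z,V)=\lambda_0(t)\exp\{\beta^*(V)^TZ\},\tag{1}$$

with covariates $Z\in R^p$, a scalar exposure $V$, and unknown functions $\lambda_0$ and $\beta^*$. For fixed $p$, [5] studied estimation by local partial likelihood.

When $p$ is much larger than the sample size, one first looks for a small set of covariates that contains all the active ones with high probability. This is the sure screening property of [6]. [11] obtained it for a sparsity-restricted maximum likelihood estimator, and [12] treated the Cox model. For model (1), [13] used splines, while Qu and Sun [10] used kernel smoothing.

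The main result of [10], their Theorem 3.1, is an exponential bound on the probability that screening fails. Its proof expands the local likelihood at $\beta^*(v)$, applies a concentration inequality for the local score, and takes a union bound over submodels. The difficulty lies in the concentration inequality, their Lemma A.1, which is proved in a separate supplement. We have not seen that supplement and use nothing from it. We know of no other proof of the theorem.

The score at $\beta^*(v)$ is hard to handle because it is biased: subject $i$ has coefficient $\beta^*(V_i)$, not $\beta^*(v)$. In this article, we regard the local likelihood as a concave function of the $n$ linear predictors and take its tangent plane at the true predictors $\beta^*(V_i)^TZ_i$. The slope of this plane is exactly a martingale. The plane lies above the likelihood everywhere and nearly touches it at $\beta^*(v)$. For bandwidths of order $n^{-\gamma}$ with $1/4\le\gamma<1/2$, these facts prove the theorem. No limit theory for risk-set averages, expansion of the bias, or union bound over submodels is needed.

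The published statement also covers $1/6<\gamma<1/4$, but we show that it is false there. In that range we prove the same bound under an additional regularity condition, (C6) below.

The ingredients have well-known sources. Passing from a sphere to its exterior by concavity is standard [7], and is also done in [10]. Support recovery for sparsity-constrained estimators under restricted strong convexity appears in, for example, [14]. Expanding at the true regression function is customary in oracle inequalities [3], and our tangent plane gives an approximate supergradient in the sense of [4]. Our martingale bound is a variant of the Hoeffding–Azuma inequality [2, 8]. Its closest predecessor is Lemma 3.3 of [9], for the ordinary Cox score.

Section 2 recalls the screening method, and Section 3 states the theorem. Section 4 gives the counterexample, and Section 5 concludes. All proofs are in the Appendix.

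## 2. NON-MARGINAL VARIABLE SCREENING METHOD

The failure time $T$ follows (1) and is independent of the censoring time $C$ given $(Z,V)$. We observe $n$ independent copies of $(X,\Delta,Z,V)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. Write $N_i(t)=I(X_i\le t,\Delta_i=1)$, $Y_i(t)=I(X_i\ge t)$ and $\Lambda_0(t)=\int_0^t\lambda_0$. Follow-up ends at a time $\tau$ with $P(X\ge\tau)>0$, so that $\Lambda_0(\tau)<\infty$.

For a kernel $K$, a bandwidth $h$ and a point $v$, put $w_i=h^{-1}K\{(V_i-v)/h\}$. The local log partial likelihood is

$$\ell_v(b)=\frac1n\sum_{i:\,w_i>0}\int_0^\tau w_i\Big[b^TZ_i-\log\sum_{l=1}^n w_lY_l(t)e^{b^TZ_l}\Big]dN_i(t).\tag{2}$$

Given $k<n$, the method of [10] solves

$$\max_{D=(b_1,\dots,b_n)\in R^{p\times n}}\ \mathcal L(D)=\frac1n\sum_{m=1}^n\ell_{V_m}(b_m)\quad\text{subject to $D$ having at most $k$ nonzero rows.}\tag{3}$$

The selected set $\hat M$ indexes the nonzero rows of the solution. The active set is $M^*=\{j:\beta_j^*\not\equiv0\}$, and $s$ is its size. By $M^*\subseteq\hat M$ we mean that (3) has a solution and that every solution retains $M^*$. We assume $p\ge2$.

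## 3. SURE SCREENING PROPERTY

The quantities $p$, $k$, $\beta^*$ and the conditional law of $(Z,C)$ may change with $n$. The kernel, the law of $V$, $\lambda_0$, $\tau$ and all constants below do not. The conditions of [10] are as follows.

(C1) $K$ is a symmetric, compactly supported density of bounded variation, and $h\asymp n^{-\gamma}$ with $1/6<\gamma<1/2$.

(C2) On its support $\mathcal J$, the density $f_V$ of $V$ is bounded and bounded away from zero. Both $f_V$ and $\beta^*$ are twice continuously differentiable there, and the $\beta_j^*$ have a common Lipschitz constant $L$.

(C3) $f_V(v)E\{S_T(t;Z,v)Z\mid V=v\}$ is positive and bounded away from zero for $t\le\tau$ and $v\in\mathcal J$, where $S_T$ is the conditional survival function of $T$.

(C4) For constants $\rho,\delta>0$, the $M\times M$ block of $-\nabla^2\ell_v(b)$ has smallest eigenvalue above $\rho$ whenever $v\in\mathcal J$, $M\supseteq M^*$, $\mathrm{card}(M)\le2k$, $b$ is supported on $M$, and $\|b-\beta^*(v)\|_2<\delta$.

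(C5) For constants $m_0,m_1,\alpha>0$, we have $P(|Z_j|\ge\eta)\le m_1\exp(-m_0\eta^\alpha)$ for all $j$ and all large $\eta$.

This list makes three conventions explicit. First, [10] writes $h=O(n^{-\gamma})$, but its proof also uses the matching lower bound. Second, since $\beta^*$ changes with $n$, its smoothness is understood uniformly, which is the role of $L$. Third, (C4) concerns a random matrix and cannot hold for every sample, because the Hessian vanishes if no failure is observed. We write $\mathcal E_n$ for the event that (C4) holds. The proof in [10] takes place on this event, and so does ours.

The next condition is not in [10]. We need it only when $\gamma<1/4$.

(C6) $\mathcal J$ is an interval, and:

(i) $\|\beta^*(v)\|_1\le L$ and $\|\beta^*(v)-\beta^*(v')\|_1\le L|v-v'|$;

(ii) for each $j$, the law of $(Z_{M^*},Z_j,C)$ given $V=v$ is $L$-Lipschitz in $v$ in total variation;

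(iii) for $j\in M^*$, the bound in (C5) holds with exponent $\alpha'=\max(\alpha,2)$.

**Theorem 3.1.** *Assume (C1), (C2) and (C5). Suppose that, for positive constants $\omega_1,\omega_2,\kappa_1,\kappa_2$,*

$$\inf_{v\in\mathcal J}\min_{j\in M^*}|\beta_j^*(v)|\ge\omega_1n^{-\kappa_1},\qquad s\le k<\omega_2n^{\kappa_2}.\tag{4}$$

*If $\gamma<1/4$, assume also (C6). Then there are constants $c_1,c_2>0$ such that*

$$P\big(\mathcal E_n\cap\{M^*\not\subseteq\hat M\}\big)\le c_2\,n\,p^k e^{-c_1u},\qquad u=n^{(1-2\gamma-2\kappa_1-\kappa_2)\alpha/(\alpha+2)}.\tag{5}$$

**Remark 3.1.** The bound stated in [10] is the right side of (5) with $n^{2+\kappa_2}$ in place of $n$. When $k\le u$, our proof also replaces $p^k$ by $p$.

**Remark 3.2.** Condition (C3) and the second derivatives in (C2) are not used. The proof for $\gamma\ge1/4$ also gives (5) for $\gamma<1/4$, without (C6), whenever $shu^{1/\alpha}=O(n^{-\kappa_1})$.

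## 4. A COUNTEREXAMPLE

Fix $\gamma\in(1/6,1/4)$, $\kappa_1\in(\gamma,1/2-\gamma)$ and $\kappa_2\in(0,1-2\gamma-2\kappa_1)$. Let $V$ be uniform on $[0,1]$, let $Z_1,Z_2$ be uniform on $\{0,1\}$, and let $e_3,e_4,\ldots$ be uniform on $\{2,3\}$, all independent. Set

$$Z_j=Z_1\sin(jV)+e_j\quad(j\ge3),\qquad\beta^*(v)=(1+v,\ n^{-\kappa_1},\ 0,\dots,0)^T.$$

Take $p=n$, $k=s=2$, $\lambda_0=1$, $\tau=1$ and $C=2$. Use $K(z)=0.75(1-z^2)_+$ and $h=1/q$, where $q=\lceil n^\gamma\rceil$.

**Proposition 4.1.** *This model satisfies (C1)–(C3), (C5) and (4), and $P(\mathcal E_n)=1-O(n^{-2})$ for suitable $\rho$ and $\delta$. With probability tending to one, (3) has a solution and no solution retains $M^*$.*

The failure bound of [10] tends to zero in this model, so their theorem is false for these bandwidths, including the order $n^{-1/5}$. Within a kernel window, the inactive covariate $Z_q$ imitates the variation of $\beta_1^*$. Selecting it gains order $h^2$ in likelihood, while selecting $Z_2$ gains only $o(h^2)$. The model satisfies all of (C6) except (ii).

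## 5. CONCLUSION

For $1/4\le\gamma<1/2$, the theorem of [10] follows from one tangent plane and one exponential martingale. For $1/6<\gamma<1/4$, it needs a further hypothesis, and (C6) suffices. Part (ii) of (C6) cannot simply be dropped. We do not claim that parts (i) and (iii) are the weakest possible.

## APPENDIX A. PROOFS

After rescaling, $K$ vanishes outside $[-1,1]$. The letter $c$ denotes positive constants. These constants and all order symbols are uniform in $j$, $v$ and $t$. Put

$$\mu=\omega_1n^{-\kappa_1},\qquad x=\frac{\rho\mu}{16\sqrt k},\qquad\theta_i=\beta^*(V_i)^TZ_i,\qquad W=\frac1n\sum_iw_i.$$

We use two standard facts. First, the processes $N_i(t)-\int_0^tY_ie^{\theta_i}d\Lambda_0$ are martingales given all the $(Z_i,V_i)$, and almost surely no two of them jump together [1]. Second, an average of $n$ independent variables, each bounded by $G$ in absolute value, deviates from its mean by more than $G\sqrt{z/n}$ with probability at most $2e^{-z/2}$ (Hoeffding's inequality [8]).

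Fix $v$. For $y\in R^n$, let $\Phi(y)$ be (2) with each $b^TZ_i$ replaced by $y_i$. Then $\ell_v(b)=\Phi(\mathbf Zb)$, where $\mathbf Z$ is the $n\times p$ design matrix. Give subject $i$ probability proportional to $w_iY_i(t)e^{y_i}$. Let $\bar Z_j(t)$ be the resulting mean of the $Z_{ij}$, and let $\mathrm{Var}_t$ denote the resulting variance. Both are taken as zero if all weights vanish. With $\xi(y)=\mathbf Z^T\nabla\Phi(y)$, differentiation gives

$$\xi_j(y)=\frac1n\sum_i\int_0^\tau w_i\{Z_{ij}-\bar Z_j(t)\}\,dN_i(t),\tag{6}$$

$$0\le-d^T\nabla^2\Phi(y)\,d=\frac1n\sum_i\int_0^\tau w_i\mathrm{Var}_t(d)\,dN_i(t)\le W\max_{i:\,w_i>0}d_i^2.\tag{7}$$

In particular, $\Phi$ and $\ell_v$ are concave. The first lemma is deterministic.

**Lemma A.1.** *Let $\mathcal E_n$ occur, $s\le k$ and $2\mu<\delta$. Suppose that for each $v\in\{V_1,\dots,V_n\}$ there is a vector $b_0$ supported on $M^*$, with $\min_{j\in M^*}|b_{0j}|\ge\mu$ and $\|b_0-\beta^*(v)\|_2\le\delta/2$, and a vector $y\in R^n$, such that*

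$$\|\xi(y)\|_\infty\le x,\qquad W\max_{i:\,w_i>0}(b_0^TZ_i-y_i)^2\le\rho\mu^2/8.\tag{8}$$

*Then $M^*\subseteq\hat M$.*

*Proof.* By (7) and (8), the tangent plane of $\Phi$ at $y$ lies above $\Phi$ everywhere and exceeds it by at most $\rho\mu^2/16$ at $\mathbf Zb_0$. Hence, for all $b$,

$$\ell_v(b)-\ell_v(b_0)\le\xi(y)^T(b-b_0)+\rho\mu^2/16.\tag{9}$$

Let $b$ have at most $k$ nonzero entries and satisfy $\|b-b_0\|_2\ge\mu$. The vector $d=\mu(b-b_0)/\|b-b_0\|_2$ has at most $2k$ nonzero entries. Apply (C4) on the segment from $b_0$ to $b_0+d$, and then (9) at its midpoint:

$$\begin{aligned}\ell_v(b_0+d)-\ell_v(b_0)&\le2\{\ell_v(b_0+d/2)-\ell_v(b_0)\}-\rho\mu^2/4\\&\le\sqrt{2k}\,x\mu-\rho\mu^2/8<0.\end{aligned}$$

By concavity, $\ell_v(b)<\ell_v(b_0)$.

If a feasible $D$ has a zero row in $M^*$, each of its columns is such a $b$. The feasible matrix with columns $b_0$ is then strictly better. For any other feasible $D$, replacing by $b_0$ each column at distance at least $\mu$ from $b_0$ preserves feasibility and does not decrease $\mathcal L$. So the maximum is attained, by compactness, and every maximizer retains $M^*$. □

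The second lemma compares $\xi_j(y)$ with

$$\Gamma_j(y)=\int_0^\tau\frac1n\sum_i\{Z_{ij}-\bar Z_j(t)\}g_i(t)\,d\Lambda_0(t),\qquad g_i(t)=w_iY_i(t)(e^{\theta_i}-e^{y_i}).\tag{10}$$

Note that $\Gamma_j(\theta)=0$.

**Lemma A.2.** *Let $v$ and $y$ be functions of $(Z_i,V_i)_{i\le n}$. For $\eta,z>0$, put $A=2\eta\sup K/h$, $r=z/A$ and $\vartheta=(\tanh r)/r\in(0,1)$. Then*

$$P\Big\{|\xi_j(y)-\vartheta\Gamma_j(y)|\ge z,\ \max_i|Z_{ij}|\le\eta\Big\}\le2e^{-nr^2/2}.$$

*Proof.* Condition on $(Z_i,V_i)_{i\le n}$ with $\max_i|Z_{ij}|\le\eta$. The processes $a_i=w_i(Z_{ij}-\bar Z_j)/A$ are predictable and bounded by one. The process

$$Q(t)=\prod_{i:\,N_i(t)=1}\{1+a_i(X_i)\tanh r\}\ \exp\Big\{-\tanh r\sum_i\int_0^ta_iY_ie^{\theta_i}d\Lambda_0\Big\}$$

satisfies $dQ(t)=Q(t-)\tanh r\sum_ia_i(dN_i-Y_ie^{\theta_i}d\Lambda_0)$. It is a positive local martingale, so $EQ(\tau)\le1$.

Since $\sum_ia_iY_ie^{y_i}=0$, the exponential factor in $Q(\tau)$ equals $\exp(-nr\vartheta\Gamma_j/A)$. For $|a|\le1$, convexity gives

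$$e^{ra}\le(1+a\tanh r)\cosh r\le(1+a\tanh r)e^{r^2/2}.$$

There are at most $n$ failures, so (6) yields $\exp\{nr(\xi_j-\vartheta\Gamma_j)/A\}\le e^{nr^2/2}Q(\tau)$. Markov's inequality bounds the upper tail by $e^{-nr^2/2}$. Replacing $a_i$ by $-a_i$ bounds the lower tail. □

*Proof of Theorem 3.1 for $\gamma\ge1/4$.* We begin with estimates that hold for every $\gamma$ in (C1). Put $\nu=1-2\gamma-2\kappa_1-\kappa_2$. We may assume that $\nu>0$, that $n$ is large and that $k\le u$. Otherwise the right side of (5) is at least one, provided $c_1\le\log2$ and $c_2$ is large.

Let $\eta=c_0u^{1/\alpha}$, where the constant $c_0\in(0,1]$ is chosen below. Then $\eta^2u=c_0^2n^\nu$, and (4) gives

$$x\ge c\,\eta h^{-1}\sqrt{u/n}.\tag{11}$$

Call an event *likely* if its complement has probability $O(np\,e^{-cu})$. The event

$$\max_{i,j}|Z_{ij}|\le\eta,\qquad W\le1+\sup f_V\ \text{ at every }v=V_m,\tag{12}$$

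is likely. The first part follows from (C5). The second follows from Hoeffding's inequality given $V_m$, because $w_i=O(1/h)$ and $nh^2\ge cu$.

At each $v=V_m$, let $y$ be a specified function of $(Z_i,V_i)_{i\le n}$. By (11), Lemma A.2 with $z=x/2$, and a union bound, it is likely that

$$|\xi_j(y)|\le|\Gamma_j(y)|+x/2\quad\text{for all $j$ and all }v=V_m.\tag{13}$$

Now let $\gamma\ge1/4$, and choose $y=\theta$ and $b_0=\beta^*(v)$. Since $\Gamma_j(\theta)=0$, (13) gives the first inequality in (8). On (12), we have $|b_0^TZ_i-\theta_i|\le Lsh\eta$ whenever $w_i>0$. Since $s^2\le k^2\le\omega_2n^{\kappa_2}u$,

$$(sh\eta)^2=O(c_0^2\,n^{\kappa_2-2\gamma+\nu})=O(c_0^2\,n^{1-4\gamma}\mu^2),$$

with implied constants free of $c_0$. As $\gamma\ge1/4$, a small $c_0$ gives the second inequality in (8). Lemma A.1 completes the proof. □

The remaining two proofs use an integrated form of Hoeffding's inequality.

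**Lemma A.3.** *If $B(t)$ is an average of $n$ independent, jointly measurable processes bounded by $G$ in absolute value, then*

$$P\Big\{\int_0^\tau|B-EB|\,d\Lambda_0>\Lambda_0(\tau)G\sqrt{z/n}\Big\}\le3e^{-z/4}.$$

*Proof.* Integrating Hoeffding's tail bound gives $E\exp[n\{B(t)-EB(t)\}^2/(4G^2)]\le3$ for each $t$. Apply Jensen's inequality for the measure $d\Lambda_0/\Lambda_0(\tau)$, and then Markov's inequality. □

*Proof of Theorem 3.1 for $\gamma<1/4$.* Use (11)–(13) with $c_0=1$. For fixed $v$, let $w=h^{-1}K\{(V-v)/h\}$ and choose

$$b_0=E\{w\beta^*(V)\}/Ew,\qquad y=\mathbf Zb_0.$$

Each active coefficient has constant sign on the interval $\mathcal J$, so $\min_{j\in M^*}|b_{0j}|\ge\mu$. Also $\|b_0-\beta^*(v)\|_1\le Lh$. The second inequality in (8) is trivial. By (13) and Lemma A.1, it suffices to show that, on a likely event, $\Gamma_j(y)=o(x)$ for all $j$ and all $v=V_m$.

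Let $R_i=\max_{l\in M^*}|Z_{il}|$, so that $|\theta_i-y_i|\le2LhR_i$ whenever $w_i>0$. We split the sum in (10) according to $J_i=I\{R_i>(\log n)^{2/3}\}$.

*Subjects with $J_i=1$.* Since $1-2\gamma<4\gamma$ and $\alpha'\ge2$, we have $u\le n^{\gamma\alpha'}$. By (C6)(iii), it is therefore likely that $\max_iR_i\le1/h$. In that case $|g_i|\le O(1/h)Y_ie^{\theta_i}$.

Given $(Z_i,V_i)$, the variable $H_i=\int_0^\tau Y_ie^{\theta_i}d\Lambda_0$ is stochastically smaller than a standard exponential variable. Moreover, $P(J_i=1)\le1/n$ for large $n$, by (C6)(iii). Thus $Ee^{J_iH_i/2}\le1+1/n$, and $P(\sum_iJ_iH_i>u)\le e^{1-u/2}$. On a likely event, these subjects contribute $O\{\eta u/(nh)\}$ to (10). This is $o(x)$ by (11).

*Subjects with $J_i=0$.* On (12), their contribution is at most $\eta$ times the sum of two integrals $\int_0^\tau|B|\,d\Lambda_0$, where

$$B(t)=\frac1n\sum_i\zeta_i(1-J_i)g_i(t),\qquad\zeta_i=1\quad\text{or}\quad\zeta_i=Z_{ij}I(|Z_{ij}|\le\eta)/\eta.$$

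Here $|\theta_i|,|y_i|\le L(\log n)^{2/3}$ and $w_i|\theta_i-y_i|=O(R_i)$, so each summand is bounded by $n^{o(1)}$.

For fixed $v$, compute the mean of a summand by replacing $Y_i(t)$ with $I(C_i\ge t)\exp\{-\Lambda_0(t)e^{\theta_i}\}$ and expanding in $\theta_i$ about $y_i$. Up to an error of at most $h^2n^{o(1)}$, the mean is

$$E\big[w\{\beta^*(V)-b_0\}_{M^*}^T\varphi(V)\big],\tag{14}$$

where

$$\varphi(v')=E\big[\zeta(1-J)I(C\ge t)\exp\{b_0^TZ-\Lambda_0(t)e^{b_0^TZ}\}Z_{M^*}\mid V=v'\big].$$

By (C6)(ii), $\|\varphi(V)-\varphi(v)\|_\infty\le hn^{o(1)}$ when $w>0$. Replacing $\varphi(V)$ by $\varphi(v)$ therefore changes (14) by at most $h^2n^{o(1)}$. After this replacement, (14) vanishes by the definition of $b_0$.

Now condition on $V_m=v$. The subjects remain independent, and subject $m$ contributes at most $n^{-1+o(1)}$ to $EB$. By Lemma A.3 with $z=u$ and a union bound over $m$ and $j$, it is likely that all these contributions to (10) are at most

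$$\eta\,n^{o(1)}\big(h^2+\sqrt{u/n}\big).$$

By (11), this is at most $x\,n^{o(1)}(h^3\sqrt n+h)$, which is $o(x)$ because $\gamma>1/6$. □

*Proof of Proposition 4.1.* Conditions (C1), (C2), (C5) and (4) are immediate. The covariates lie in $[0,4]$ and have conditional means at least $1/2$, and $0\le\theta_i\le3$. Hence (C3) holds in every coordinate. It also holds in the usual form, with $e^{b^TZ}$ in place of $Z$ and $\|b\|_1\le3$.

*Step 1: Condition (C4).* Consider $W$, $n^{-1}\sum_iw_iN_i(1)$ and the entries of

$$\Sigma=\frac1n\sum_iw_iY_i(1)(1,Z_i^T)^T(1,Z_i^T).$$

With probability $1-O(n^{-2})$, all are within $o(1)$ of their means, uniformly in $v\in[0,1]$. To see this, apply Hoeffding's inequality on a grid of mesh $1/n$, and note that $w_i$ is $O(h^{-2})$-Lipschitz in $v$.

We have $1/2\le Ew_i\le1$. Given $(Z_i,V_i)$, the events $N_i(1)=1$ and $Y_i(1)=1$ each have probability at least $c$. Let $M\supseteq\{1,2\}$ have at most four elements. Given $V$, the vector $(1,Z_M)$ is the image of $(1,Z_1,Z_2,(e_j)_{j\in M,\,j\ge3})$ under a unit triangular matrix with bounded entries. Its conditional second moment matrix is therefore at least $cI$, and the same follows for the corresponding block of $\Sigma$.

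Take $\delta=1$. For $b$ as in (C4), the $b^TZ_i$ are bounded. For a unit vector $d$ supported on $M$ and $t\le1$, it follows that

$$\mathrm{Var}_t(\mathbf Zd)\ge c\min_{a\in R}\frac1n\sum_iw_iY_i(1)(d^TZ_i-a)^2\ge c.$$

Now (7) gives (C4).

*Step 2: The score.* Put $b_0=(1+v,0,\dots,0)^T$ and $y=\mathbf Zb_0$, so that $\xi=\xi(y)=\nabla\ell_v(b_0)$. Since $\mu=n^{-\kappa_1}=o(h)$,

$$g_i(t)=w_iY_i(t)\{e^{1+v}(V_i-v)Z_{i1}+o(h)\}.$$

In particular, $g_i$ is bounded. For $\zeta=1$ or $\zeta=Z_j$,

$$E\{\zeta g(t)\}=\tfrac12\exp(1+v-te^{1+v})\,E\{w(V-v)E(\zeta\mid Z_1=1,V)\}+o(h).$$

The expectation on the right is always $O(h)$. For $v\in[h,1-h]$, it vanishes when $\zeta$ is $1$, $Z_1$ or $Z_2$, by the symmetry of $K$. For such $v$ and $\zeta=Z_q$, it equals

$$h\cos(qv)\int_{-1}^1z\sin(z)K(z)\,dz,$$

and the integral is positive.

Apply Lemma A.3 to (10), given $V_m$, with $z=\log^2n$. Apply Lemma A.2 with $\eta=4$ and $z=(\log n)/(h\sqrt n)$, for which $\vartheta\to1$. Both errors are $o(h)$, because $\gamma<1/4$. Since the $\bar Z_j$ are bounded, the following holds with probability tending to one. At every $v=V_m$ we have $\|\xi\|_\infty=O(h)$, and at those $v=V_m$ in $[h,1-h]$,

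$$|\xi_1|+|\xi_2|=o(h),\qquad|\xi_q|\ge ch|\cos(qv)|-o(h).\tag{15}$$

*Step 3: Comparison of supports.* Let $M$ be as in Step 1. For $d$ supported on $M$ with $\|d\|_2\le1/2$, (C4) gives

$$\ell_v(b_0+d)-\ell_v(b_0)\le\|\xi_M\|_2\|d\|_2-\rho\|d\|_2^2/2.$$

The right side is negative at $\|d\|_2=1/2$. By concavity, $\ell_v$ tends to $-\infty$ at infinity on this subspace, and its maximum there is at most $\ell_v(b_0)+\|\xi_M\|_2^2/(2\rho)$. In particular, (3) has a solution.

Let $D_0$ have the columns $b_0$ at $v=V_1,\dots,V_n$. The fraction of the $V_m$ outside $[h,1-h]$ is $o_P(1)$. By (15), uniformly over matrices $D$ supported on rows $1$ and $2$,

$$\mathcal L(D)\le\mathcal L(D_0)+o_P(h^2).$$

On the other hand, (7) bounds the second derivative of $\ell_v$ in coordinate $q$ by a constant. Changing only that coordinate of $b_0$ can therefore raise $\ell_v$ by $c\xi_q^2$. Doing so in each column gives a feasible matrix $D_1$, supported on rows $1$ and $q$, with

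$$\mathcal L(D_1)\ge\mathcal L(D_0)+\frac{ch^2}n\sum_m\cos^2(qV_m)-o_P(h^2).$$

The average of the $\cos^2(qV_m)$ tends to $1/2$ in probability. Thus, with probability tending to one, no solution of (3) is supported on rows $1$ and $2$. Since $k=2$, no solution retains $M^*$. □
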